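# Rotund metric spaces in duality have linear ultrapowers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two metric spaces paired by a coupling whose conjugacy exchanges rotundity and smoothness estimates in both directions, up to constants. Assume that both spaces satisfy a four-point form of uniform rotundity. We prove that they have ultrapowers which are bi-Lipschitz equivalent to a superreflexive Banach space and to its dual. No compactness or linear structure is assumed, and the constants are arbitrary. For such pairs we also obtain metric versions of Lindenstrauss's duality estimate and of Kwapień's characterization of Hilbert spaces.

**Keywords:** conjugacy, coupling, duality, rotundity, smoothness, superreflexivity, ultrapower.

## 1. Introduction

The Fenchel transform turns the rotundity of a convex function into the smoothness of its conjugate (Asplund, 1968; Azé and Penot, 1995). Rolewicz (1993) carried this correspondence over to metric spaces; see also Pallaschke and Rolewicz (1997). Penot (2003) gave it a form in which the two spaces can play the same role. He isolated two inequalities between a coupling and the metrics, the submetric and super-metric conditions, from which the classical estimates follow.

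One would like to know how far this symmetric theory reaches beyond normed spaces. We answer this question, up to ultrapowers, for spaces which are themselves uniformly rotund in a metric sense. This class contains all subsets of uniformly convex Banach spaces and all geodesic spaces of nonnegative curvature.

Let $X$ and $Y$ be two such spaces. Suppose a coupling between them is $\lambda$-submetric, and $\kappa$-super-metric in each variable, at all points. Our main result (Theorem 6.1) provides a superreflexive Banach space $E$ and an ultrafilter $\mathcal U$ such that the ultrapowers $X_{\mathcal U}$ and $Y_{\mathcal U}$ are bi-Lipschitz equivalent to the whole of $E$ and of $E^*$. The distortions are at most $\lambda/\kappa$ and $(\lambda/\kappa)^2$. Up to a change to equivalent metrics, rotundity is also necessary for this conclusion. If both moduli of rotundity are quadratic, $E$ is isomorphic to a Hilbert space. If $X$ is a superreflexive Banach space, no assumption on $Y$ is needed, and $Y$ and $X^*$ have bi-Lipschitz equivalent ultrapowers.

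The closest published results we know of start from linear spaces. Artstein-Avidan and Milman (2009) characterize the Legendre transform on $\mathbb R^n$. Ribe (1976) and Heinrich and Mankiewicz (1982) recover linear information from nonlinear maps between Banach spaces, the latter by means of ultrapowers. Bates et al. (1999) do so for co-Lipschitz maps, through affine approximation. Here the linear structure has to be constructed. We borrow from Bates et al. the observation that a Lipschitz function squeezed between two smooth cones is almost affine. The idea that Lipschitz functions improve under blow-up comes from Cheeger (1999); see David (2015) for co-Lipschitz blow-ups. These last two works rely on a doubling measure, which is not available to us.

Section 2 contains definitions and examples. In Section 3 we show that, after a blow-up, the best constant of a pairing is attained on a pair of lines. In Section 4 we apply this fact to deformed metrics and pass from the rotundity of one space to the smoothness of the other. Section 5 uses this smoothness to prove surjectivity. The characterizations are gathered in Section 6.

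## 2. Preliminaries on pairings and rotundity

Metric spaces are assumed to have at least two points. Balls are closed, and two metrics are called equivalent when they are bi-Lipschitz equivalent. A *line* is an isometric embedding of $\mathbb R$. We denote by $\mathrm{Lip}(Z)$ the space of real Lipschitz functions on $Z$ *modulo constants*, normed by the Lipschitz constant $L$. The *ascent rate* of $h\in\mathrm{Lip}(Z)$ is
$$\sigma(h):=\inf_{z\in Z,\ r>0}\ \frac1r\sup_{z'\in B(z,r)}\big(h(z')-h(z)\big).$$
It is positively homogeneous, and $0\le\sigma(h)\le L(h)$.

Given a coupling $c:X\times Y\to\mathbb R$, set
$$[x,x']:=c(x',\cdot)-c(x,\cdot),\qquad [y,y']:=c(\cdot,y')-c(\cdot,y),$$
$$\Delta(x,x';y,y'):=c(x',y')-c(x,y')-c(x',y)+c(x,y).$$
Thus $\Delta$ is both the increment of $[x,x']$ from $y$ to $y'$ and the increment of $[y,y']$ from $x$ to $x'$.

**DEFINITION 2.1.** *Let $0<\kappa\le\lambda$. The coupling $c$ is a $(\kappa,\lambda)$-pairing if*
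$$\kappa\, d(z,z')\le\sigma([z,z'])\le L([z,z'])\le\lambda\, d(z,z')\tag{1}$$
*whenever $z,z'$ both belong to $X$ or both belong to $Y$. Each space is then called a partner of the other.*

In the terminology of Penot (2003), $c$ is $\lambda$-submetric and is a $\kappa$-super-metric pairing at every point. His Propositions 4.1 and 5.1 show that the conjugacy then converts a rotundity estimate with remainder $\gamma$ into a smoothness estimate with remainder $\gamma^*(\lambda\,\cdot)$, and a smoothness estimate with remainder $\omega$ into a rotundity estimate with remainder $\omega^*(\kappa\,\cdot)$. Conversely, one recovers (1) by applying these implications, in both variables, to functions equal to $c(\cdot,y)$ or $c(x,\cdot)$ on a ball and to $+\infty$ elsewhere. Passing to equivalent metrics only changes the constants in (1).

By a *gage* we mean here a continuous nondecreasing function $\delta:[0,2]\to\mathbb R_+$ which vanishes exactly at $0$. Its conjugate $\delta^*(t):=\sup_{0\le s\le2}(st-\delta(s))$ is continuous and nondecreasing, and $\delta^*(t)/t\to0$ as $t\searrow0$.

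**DEFINITION 2.2.** *A metric space $Z$ is rotund, with gage $\delta$, if for all $b\in Z$, $r>0$ and $a,z,z'\in B(b,r)$ one has*
$$\min\{d(a,z),d(a,z')\}\le\Big(2-\delta\big(d(z,z')/r\big)\Big)r.\tag{2}$$

Equivalently, $d(z,z')/r$ tends to $0$ uniformly as the left-hand side of (2), divided by $r$, tends to $2$. This is the collapsing of forks used by Matoušek (1999); see also Mendel and Naor (2013) and Baudier and Gartland (2021).

**EXAMPLE 1** (rotund spaces)

Every subset of a uniformly convex Banach space is rotund: if the left-hand side of (2) is close to $2r$, then both $z$ and $z'$ are close to $2b-a$. Geodesic spaces of nonnegative curvature, and in particular Hilbert spaces, satisfy the Austin–Naor inequality
$$d(a,z)^2+d(a,z')^2+\tfrac12d(z,z')^2\le4d(a,b)^2+2d(b,z)^2+2d(b,z')^2$$
(see Baudier and Gartland, 2021). Hence they are rotund with $\delta(s)=s^2/16$.

**EXAMPLE 2** (deformations of the classical duality)

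Let $\Phi$ be a bijection from $X$ onto a Banach space $E$ with $\kappa d(x,x')\le\|\Phi(x)-\Phi(x')\|\le\lambda d(x,x')$. Then $c(x,\ell):=\ell(\Phi(x))$ is a $(\kappa,\lambda)$-pairing of $X$ with $E^*$. It remains a pairing if one adds any coupling whose mixed differences are bounded by $\varepsilon\, d(x,x')\|\ell-\ell'\|$ with $\varepsilon<\kappa$.

**EXAMPLE 3** (trees)

Start with $X=Y=[0,1]$ and $c=0$. For each $(x,y)\in X\times Y$, attach to $Y$ a new ray $(y_t)_{t\ge0}$ at $y$, and set $c(z,y_t):=c(z,y)+t\,d(z,x)$ for $z\in X$. Do the same with the roles of the spaces exchanged, and repeat indefinitely.

The inequality $|\Delta(x,x';y,y')|\le d(x,x')d(y,y')$ is preserved at each step, as one sees by cutting an arc into old and new pieces. Moreover, $\Delta(x,x';y,y_r)=r\,d(x,x')$ on the ray indexed by $(x,y)$. The unions are therefore two branching real trees in $(1,1)$-pairing. Their ultrapowers are again branching real trees, so they are not homeomorphic to normed spaces. Thus (1) alone does not force linearity.

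We shall work with limits of rescaled spaces. All ultrafilters are taken countably incomplete, so that ultraproducts of pointed metric spaces are complete. Suppose the functions $h_i\in\mathrm{Lip}(Z_i)$ vanish at the base points and have bounded Lipschitz constants. Their limit $h$ on the ultraproduct satisfies
$$L(h)\le\lim\nolimits_{\mathcal U}L(h_i),\qquad\sigma(h)\ge\lim\nolimits_{\mathcal U}\sigma(h_i).\tag{3}$$

A *blow-up* $\widehat Z$ of $Z$ is an ultraproduct of pointed spaces $(Z,d/r_i,z_i)$, where the points $z_i$ and the scales $r_i>0$ are arbitrary. A fixed point and the scale $1$ give the ultrapower $Z_{\mathcal U}\supset Z$. Each $h\in\mathrm{Lip}(Z)$ induces a function $\widehat h:=\lim_{\mathcal U}(h-h(z_i))/r_i$, which depends linearly on $h$. A blow-up of a pairing is given by data $(x_i,s_i)$ and $(y_i,r_i)$ along the same ultrafilter, with the coupling
$$\widehat c\big((x^i),(y^i)\big):=\lim\nolimits_{\mathcal U}\Delta(x_i,x^i;y_i,y^i)/(s_ir_i).$$

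We use the following elementary facts without further mention.

- Blow-ups preserve (1) and (2), with the same constants and gage. Equivalent metrics induce equivalent metrics.
- A blow-up of a subset of a Banach space $F$ is a closed subset of $F_{\mathcal U}$, through $(z^i)\mapsto((z^i-z_i)/r_i)$. The space $F_{\mathcal U}$ contains $F$. It is uniformly convex if $F$ is, and it has the same modulus of smoothness
$$\rho_F(t):=\sup\{\tfrac12(\|v+w\|+\|v-w\|)-1:\ \|v\|=1,\ \|w\|\le t\}.$$
- A blow-up of a blow-up is a blow-up of the initial space. So is an ultraproduct of blow-ups with arbitrary base points. In both cases one uses the sum of the ultrafilters on the disjoint union of the index sets, and the identification respects induced functions and couplings. Likewise, iterated ultrapowers, and ultraproducts of ultrapowers with the original base point, are ultrapowers.

After passing to a blow-up we often keep the same letters for spaces and functions.

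**LEMMA 2.1.** *If $Z$ is rotund, so is the Euclidean product $Z\oplus_2\mathbb R$. For every line $t\mapsto(z_t,u_t)$ in this product there are $\alpha\ge0$ and $\beta$, with $\alpha^2+\beta^2=1$, such that $d(z_t,z_{t'})=\alpha|t'-t|$ and $u_{t'}-u_t=\beta(t'-t)$.*

*Proof.* For $p=(z,u)$ and $q=(z',u')$ set $P(p,q):=(d(z,z'),u'-u)\in\mathbb R^2$. Suppose $d(p,w)=d(p,q)+d(q,w)$. By the equality case of the Euclidean triangle inequality, $P(p,q)$ and $P(q,w)$ lie on one ray and their sum is $P(p,w)$. This gives the second assertion.

If the product were not rotund, some blow-up $\widehat Z\oplus_2\mathbb R$ would contain points $a,b$ and $p\ne p'$ with
$$d(a,b)=d(b,p)=d(b,p')=1,\qquad d(a,p)=d(a,p')=2.$$
Then $P(b,p)=P(a,b)=P(b,p')$ and $P(a,p)=P(a,p')=2P(a,b)$. So $p$ and $p'$ have the same real component. By (2) they also have the same component in $\widehat Z$, a contradiction. ∎

## 3. Matched lines

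Let $m>0$. Say that $h$ is *$m$-calm* at $z$ if $h-h(z)\le m\,d(z,\cdot)$ on $Z$. By the triangle inequality, $h$ is then $m$-calm at every $z'$ such that $h(z')-h(z)=m\,d(z,z')$. An *$m$-line* of $h$ is a line $\gamma$ such that $h(\gamma_t)=h(\gamma_0)+mt$ and $h$ is $m$-calm at $\gamma_t$ for all $t$.

**LEMMA 3.1.** *Let $h\in\mathrm{Lip}(Z)$ and $m>0$.*

*(a) If $\sigma(h)\ge m$ and $h$ is $m$-calm at $z$, an ultrapower of $Z$ contains an isometric ray $\gamma$ issuing from $z$ with $h(\gamma_s)=h(z)+ms$.*

*(b) If $\sigma(h)=m$, then $\widehat h$ has an $m$-line in some blow-up of $Z$.*

*Proof.* (a) For each $n$ set $z^n_0:=z$ and choose $z^n_{j+1}\in B(z^n_j,1/n)$ with $h(z^n_{j+1})\ge h(z^n_j)+(m-1/n)/n$. The path $\gamma_s:=(z^n_{\lfloor ns\rfloor})_n$ is $1$-Lipschitz, and
$$ms\le h(\gamma_s)-h(z)\le m\,d(z,\gamma_s)\le ms.$$
So equality holds throughout, and $\gamma$ is isometric.

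(b) Choose balls $B(z_n,r_n)$ on which $h\le h(z_n)+(m+n^{-2})r_n$. If $d(z,z_n)<r_n$, this ball contains $B(z,r_n-d(z,z_n))$. The definition of $\sigma$ then gives
$$h(z)-h(z_n)\le m\,d(z,z_n)+r_n/n^2.$$
In the blow-up with points $z_n$ and scales $r_n/n$, the function is therefore $m$-calm at the base point. Take the ray given by (a), and blow up again with points $\gamma_n$ and scale $1$. Then $t\mapsto(\gamma_{n+t})_n$ is an $m$-line. ∎

Rotundity makes the ascent rate super-differentiable.

**LEMMA 3.2.** *Let $Z$ be rotund with gage $\delta$, and let $h,u\in\mathrm{Lip}(Z)$. If $\gamma$ is an $m$-line of $h$ and $s<t$, then*
$$\sigma(h+u)\le m+\frac{u(\gamma_t)-u(\gamma_s)}{t-s}+m\,\delta^*\big(L(u)/m\big).\tag{4}$$
*Consequently, whenever $\sigma(h)>0$,*
$$\sigma(h+u)+\sigma(h-u)\le2\sigma(h)\Big(1+\delta^*\big(L(u)/\sigma(h)\big)\Big).\tag{5}$$

*Proof.* Set $r:=t-s$ and $a:=\gamma_{s-r}$. Let $z\in B(\gamma_s,r)$ and $\varepsilon:=d(z,\gamma_t)/r$. Since $d(a,\gamma_t)=2r\ge d(a,z)$, relation (2) gives $d(a,z)\le(2-\delta(\varepsilon))r$. Calmness at $a$ yields
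$$h(z)-h(\gamma_s)\le m(1-\delta(\varepsilon))r.$$
We also have $u(z)-u(\gamma_s)\le u(\gamma_t)-u(\gamma_s)+L(u)\varepsilon r$. Adding these inequalities proves (4).

For (5), pass to the blow-up of Lemma 3.1(b), add the inequalities (4) for $u$ and $-u$, and use (3). ∎

Now let $c$ be a $(k,\lambda)$-pairing, with $Y$ rotund with gage $\delta$. Suppose $D:=d(x,x')>0$ and $\eta$ is a $kD$-line of $[x,x']$. For $z\in X$ and $t<t'$ we claim that
$$\begin{aligned}
\frac{\Delta(x,z;\eta_t,\eta_{t'})}{t'-t}&\le k\,d(x,z)+kD\,\delta^*\Big(\frac{\lambda d(x,z)}{kD}\Big),\\
-\frac{\Delta(x',z;\eta_t,\eta_{t'})}{t'-t}&\le k\,d(x',z)+kD\,\delta^*\Big(\frac{\lambda d(x',z)}{kD}\Big).
\end{aligned}\tag{6}$$
For the first inequality, apply (4) to $h=[x,x']$ and $u=-[x,z]$, noting that $\sigma(h+u)=\sigma([z,x'])\ge k(D-d(x,z))$. For the second, take $u=[x',z]$ and use $\sigma([x,z])\ge k(D-d(x',z))$.

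Say that lines $\xi$ in $X$ and $\eta$ in $Y$ are *$k$-matched* if, for all real $s,s',t,t'$ and all $x\in X$, $y\in Y$,
$$\Delta(\xi_s,\xi_{s'};\eta_t,\eta_{t'})=k(s'-s)(t'-t),\tag{7}$$
$$|\Delta(\xi_s,x;\eta_t,\eta_{t'})|\le k|t'-t|\,d(\xi_s,x),\tag{8}$$
$$|\Delta(\xi_s,\xi_{s'};\eta_t,y)|\le k|s'-s|\,d(\eta_t,y).\tag{9}$$

**LEMMA 3.3.** *Let $c$ be a $(k,\lambda)$-pairing of rotund spaces and let $\eta$ be a line in $Y$. If $\xi$ is a $k(t'-t)$-line of $[\eta_t,\eta_{t'}]$ for all $t<t'$, then $\xi$ and $\eta$ are $k$-matched.*

*Proof.* Relation (7) is part of the assumption. Exchange the roles of the spaces in (6). Apply its first inequality to the pair $(\eta_t,\eta_{t+D})$ and its second to $(\eta_{t-D},\eta_t)$. The remainders tend to $0$ as $D\to\infty$, which gives (9).

By (7) and (9), $\eta$ is a $k(s'-s)$-line of $[\xi_s,\xi_{s'}]$ for all $s<s'$. The same argument, with the original roles, now gives (8). ∎

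**PROPOSITION 3.1.** *Let $c$ be a pairing of rotund spaces, and let $k$ be the largest admissible value of $\kappa$ in (1). Then some blow-up of the pairing contains $k$-matched lines.*

*Proof.* By symmetry we may assume that
$$m_n:=\sigma([x_n,x_n'])/d(x_n,x_n')\to k$$
for some $x_n\ne x_n'$ in $X$. For each $n$, rescale $X$ so that $d(x_n,x_n')=1$. Lemma 3.1(b) gives a blow-up in which $[x_n,x'_n]$ has an $m_n$-line $\eta^n$. In the ultraproduct based at $(x_n,\eta^n_0)$ we obtain points $x,x'$ at distance $1$ and a $k$-line $\eta$ of $[x,x']$.

Next blow up $X$ at $x$ with scales $1/n$, and replace $Y$ by its ultrapower. The remainder in the first inequality of (6) disappears. Thus $[\eta_t,\eta_{t'}]$ is $k(t'-t)$-calm at $x$ for all $t<t'$.

Since $\sigma([\eta_{-n},\eta_n])\ge2nk$, Lemma 3.1(a) gives, in an ultrapower, a ray $\gamma^n$ from $x$ along which $[\eta_{-n},\eta_n]$ increases at the rate $2nk$. For $-n<t<t'<n$ write
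$$[\eta_{-n},\eta_n]=[\eta_{-n},\eta_t]+[\eta_t,\eta_{t'}]+[\eta_{t'},\eta_n].$$
The calmness inequalities of the three terms add up to an equality on $\gamma^n$, so each of them is an equality there. Hence $[\eta_t,\eta_{t'}]$ increases at the rate $k(t'-t)$ along $\gamma^n$, and it is $k(t'-t)$-calm at each point of this ray.

In the ultraproduct based at $(\gamma^n_n,\eta_0)$, the line $\xi_s:=(\gamma^n_{n+s})_n$ satisfies the assumption of Lemma 3.3. ∎

## 4. From rotundity to smoothness

Proposition 3.1 concerns an extremal direction which we cannot choose. We gain control of this direction by deforming the metric of $Y$.

Suppose for a moment that $X$ is a subset of a Banach space $F$. Say that $\varphi\in\mathrm{Lip}(Y)$ is *represented* by $v\in F$ if
$$X+\mathbb Rv=X\quad\text{and}\quad[x,x+sv]=s\varphi\qquad\forall x\in X,\ s\in\mathbb R.$$
The pairs $(\varphi,v)$ with this property form a vector space, and (1) gives
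$$\kappa\|v\|\le L(\varphi)\le\lambda\|v\|.\tag{10}$$
In particular, $v$ is unique. In any blow-up, the same vector $v\in F\subset F_{\mathcal U}$ represents $\widehat\varphi$.

**PROPOSITION 4.1.** *Let $c$ be a $(\kappa,\lambda)$-pairing of rotund spaces $X$ and $Y$, and let $\varphi\in\mathrm{Lip}(Y)$ be nonconstant.*

*(a) In some blow-up, $\widehat\varphi$ is a positive multiple of $[x,x']$ for some $x,x'\in\widehat X$.*

*(b) Suppose $X$ is a subset of a uniformly convex and uniformly smooth Banach space. Then, in some blow-up, $\widehat\varphi$ is represented by a vector $v\neq0$ such that*
$$\varphi(y')-\varphi(y)\le\|v\|\,\sigma([y,y'])\qquad\forall y,y'\in Y,\tag{11}$$
$$\widehat\varphi(y_1)-\widehat\varphi(y_0)=\|v\|\,\sigma([y_0,y_1])\qquad\text{for some }y_0\ne y_1\text{ in }\widehat Y.\tag{12}$$

Note that (11) refers to the pairing before the blow-up, and (12) to the pairing after it.

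*Proof.* (a) For each positive integer $T$, endow $Y$ with the metric
$$d_T(y,y'):=\big(d(y,y')^2+T^2(\varphi(y')-\varphi(y))^2\big)^{1/2}.$$
It is rotund by Lemma 2.1, and $d\le d_T\le(1+TL(\varphi))d$. Let $k=k_T$ be the best lower constant of the pairing of $X$ with $(Y,d_T)$. Then
$$k\ge\frac{\kappa}{1+TL(\varphi)},\qquad Tk\big(\varphi(y')-\varphi(y)\big)\le\sigma([y,y'])\quad\forall y,y'\in Y.\tag{13}$$
So $Tk_T$ is bounded and bounded away from $0$. Let $\theta>0$ be its limit along a free ultrafilter on the integers.

For each $T$, pass to a blow-up containing $k$-matched lines $\xi,\eta$ for the metric $d_T$. This blow-up still carries $d$ and $\varphi$, related to $d_T$ by the same formula, and it is a $(\kappa,\lambda)$-pairing for $d$. By Lemma 2.1,
$$d(\eta_t,\eta_{t'})=\alpha|t'-t|,\qquad T\big(\varphi(\eta_{t'})-\varphi(\eta_t)\big)=\beta(t'-t),\qquad\alpha^2+\beta^2=1.$$
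Reversing both lines if necessary, we assume $\beta\ge0$. Relation (8) gives $\sigma([\eta_0,\eta_1])\le k$, and (7) gives $L([\eta_0,\eta_1])\ge k$. Hence
$$\kappa\alpha\le k\le\lambda\alpha.\tag{14}$$
In particular $\alpha>0$, and $\alpha\to0$, $\beta\to1$ as $T\to\infty$.

Fix $s>0$ and a point $y$. Put $f:=[\xi_0,\xi_s]/s$, $D:=d(\eta_0,y)$ and $p:=T(\varphi(y)-\varphi(\eta_0))$. For fixed $T$, as $t\to+\infty$,
$$d_T(y,\eta_{\mp t})\le\big((\alpha t+D)^2+(\beta t\pm p)^2\big)^{1/2}=t+\alpha D\pm\beta p+o(1).$$
On the other hand, (7) and (9) give
$$k\big(t-d_T(y,\eta_t)\big)\le f(y)-f(\eta_0)\le k\big(d_T(y,\eta_{-t})-t\big).$$
Letting $t\to+\infty$, we obtain
$$\Big|\frac{\Delta(\xi_0,\xi_s;\eta_0,y)}{s}-\beta Tk\big(\varphi(y)-\varphi(\eta_0)\big)\Big|\le k\alpha\,d(\eta_0,y).\tag{15}$$
This estimate holds for every line $\xi$ which is $k$-matched with $\eta$.

Take the ultraproduct over $T$, based at $(\xi_0,\eta_0)$, for the metrics $d$. Since $\beta Tk\to\theta$ and $k\alpha\to0$, relation (15) becomes $[\xi_0,\xi_s]=s\theta\widehat\varphi$. This proves (a).

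(b) Return to the blow-up associated with a fixed $T$. By strict convexity, $\xi_s=\xi_0+se$ for a unit vector $e=e_T$. Let $J$ be the derivative of the norm at $e$. For $t<t'$ put $w:=[\eta_t,\eta_{t'}]/(k(t'-t))$. By (7) and (8), for $x\in X$ and $s>0$,
$$s-\|se-(x-\xi_0)\|\le w(x)-w(\xi_0)\le\|se+(x-\xi_0)\|-s.$$
Both bounds tend to $J(x-\xi_0)$ as $s\to\infty$. Thus
$$[\eta_t,\eta_{t'}]=k(t'-t)\,J|_X.\tag{16}$$

Since $k$ is an admissible lower constant for $d_T$, it follows that $\sigma(\pm J|_X)\ge1$. Given $x\in X$ and $r>0$, there are therefore points $x_n\in X\cap B(x,r)$ with $J(x_n-x)\to r$. Uniform convexity forces $x_n\to x+re$, and $X$ is closed. Arguing likewise with $-J$, we get $X+\mathbb Re=X$.

By (16) and Lemma 3.3, every line $s\mapsto x+se$ in $X$ is $k$-matched with $\eta$, and hence satisfies (15). In the ultraproduct over $T$, the function $\widehat\varphi$ is thus represented by $v:=(e_T)_T/\theta$. As $\|v\|=1/\theta$, relation (11) follows from (13).

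Finally, for each $T$ take $y_0:=\eta_0$ and $y_1:=\eta_{1/\alpha}$, so that $d(y_0,y_1)=1$. By (16), both $\sigma$ and $L$ take the value $k/\alpha$ on $[y_0,y_1]$, and this value lies in $[\kappa,\lambda]$ by (14). Moreover,
$$\varphi(y_1)-\varphi(y_0)=\frac{\beta}{Tk}\cdot\frac k\alpha .$$
Passing to the limit with the help of (3) gives (12). ∎

A first consequence is a metric counterpart of the duality between the moduli of convexity and smoothness (Lindenstrauss, 1963).

**THEOREM 4.1.** *Let $c$ be a $(\kappa,\lambda)$-pairing and $K:=\lambda/\kappa$. Suppose $Y$ is rotund with gage $\delta$ and $X$ has an equivalent rotund metric. Then $X$ embeds, with distortion at most $K^2$, in a Banach space $G$ such that*
$$\rho_G(t)\le\delta^*(K^2t)\qquad\forall t\ge0.$$
*In particular, $G$ is uniformly smooth.*

*Proof.* Call a function *steep* if $L(\varphi)\le K\sigma(\varphi)$. Constants and positive multiples of the functions $[x,x']$ are steep, in $Y$ and in all blow-ups. By (3), steepness is preserved by blow-ups and ultraproducts.

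The conclusion of Proposition 4.1(a) does not depend on the choice of an equivalent metric on $X$. Applying it repeatedly, we can make any finite subset of $\mathrm{Lip}(Y)$ steep in some blow-up. Take the ultraproduct of these blow-ups over the directed set of finite subsets, along an ultrafilter containing the tails. We obtain a blow-up $\widehat Y$ on which every element of the vector space $V:=\{\widehat\varphi:\varphi\in\mathrm{Lip}(Y)\}$ is steep.

We now convexify $\sigma$, as is customary in renorming theory. For $\varphi\in V$ set
$$p(\varphi):=\inf\Big\{\sum_{i=1}^n\sigma(\varphi_i):\ n\ge1,\ \varphi_i\in V,\ \sum_{i=1}^n\varphi_i=\varphi\Big\}.$$
Then $p$ is sublinear and $L/K\le p\le L$.

Let $\varphi=\sum\varphi_i\neq0$, with all $\varphi_i\ne0$, and let $S:=\sum\sigma(\varphi_i)$. Given $u\in V$, apply (5) to each $\varphi_i$ with the perturbation $\sigma(\varphi_i)u/S$. Summing and letting $S\to p(\varphi)$, we get
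$$p(\varphi+u)+p(\varphi-u)\le2p(\varphi)\Big(1+\delta^*\big(L(u)/p(\varphi)\big)\Big).$$

Endow $V$ with the norm $\|\varphi\|:=\frac12(p(\varphi)+p(-\varphi))$. If $\|\varphi\|=1$ and $\|u\|\le t$, then $p(\pm\varphi)\ge1/K$ and $L(u)\le Kt$. Hence
$$\|\varphi+u\|+\|\varphi-u\|\le2+2\delta^*(K^2t).$$
Let $G$ be the completion of $V$ and fix $x_0\in X$. The map $x\mapsto\widehat{[x_0,x]}$ multiplies distances by factors between $\kappa/K$ and $\lambda$. ∎

## 5. From smoothness to linearity

Throughout this section we assume:

**(H)** *$Y$ has an equivalent rotund metric, and it has a partner which has an equivalent rotund metric.*

We study an arbitrary partner $X$ of $Y$, with base point $x_0$. This space will never be rescaled: when $Y$ is blown up along $\mathcal U$, we replace $X$ by $X_{\mathcal U}$. For $x\in X\subset X_{\mathcal U}$, the function induced by $[x_0,x]$ is then the function $[x_0,x]$ of the new pairing. Assumption (H) is preserved by blow-ups.

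The next statement strengthens Proposition 4.1(a), since the base point and the scale in $X$ are now prescribed.

**PROPOSITION 5.1.** *Assume (H), and let $X$ be a partner of $Y$. For every $g\in\mathrm{Lip}(Y)$ and $\varepsilon>0$ there are a blow-up of $Y$, along some $\mathcal U$, and a point $x\in X_{\mathcal U}$ such that $L(\widehat g-[x_0,x])\le\varepsilon$.*

*Proof.* We may suppose that the metric of $Y$ is rotund. A superreflexive space, and in particular a uniformly smooth one, has an equivalent norm which is both uniformly convex and uniformly smooth (Enflo, 1972; Asplund, 1967). By Theorem 4.1, $Y$ therefore has a partner $A$ contained in a Banach space $F$ with such a norm.

The space $A$ will be blown up together with $Y$, and all representations refer to it. We write $\sigma_A(y,y')$ for the ascent rate of $[y,y']$ on $A$. Let $\kappa,\lambda$ be constants valid for both pairings. Put $\mu:=\kappa/(2\lambda)$ and fix $\tau\in(0,1]$ such that
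$$2\rho_F(\lambda\tau/\kappa)\le\mu\tau/2 .\tag{17}$$

We describe one step of a descent, which starts from $x=x_0$. Let $h:=g-[x_0,x]$. If $h$ is constant we are done. Otherwise, after the blow-up of Proposition 4.1(b), $h$ is represented by a vector $v\ne0$, and there are $y_0\ne y_1$ with
$$h(y_1)-h(y_0)=\|v\|\,\sigma_A(y_0,y_1).$$
Put $t:=\tau\|v\|$. By (1) for the partner $X$, there is $\tilde x\in B(x,t)$ such that $u:=[x,\tilde x]$ satisfies
$$u(y_1)-u(y_0)\ge\tfrac12\kappa t\,d(y_0,y_1)\ge\mu t\,\sigma_A(y_0,y_1).$$
In particular, $h+u$ is nonconstant.

Apply Proposition 4.1(b) to $h+u$. In the new blow-up $h$ is still represented by $v$, while $h+u$ is represented by a vector which we write $v+w$. Relation (11), applied to $y_0,y_1$, gives
$$\|v+w\|\ge\|v\|+\mu t.$$
Since $w$ represents $u$, relation (10) gives $\|w\|\le\lambda t/\kappa$. The definition of $\rho_F$ and (17) now yield
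$$\|v-w\|\le2\|v\|\big(1+\rho_F(\lambda\tau/\kappa)\big)-\|v+w\|\le(1-\mu\tau/2)\|v\|.$$

The vector $v-w$ represents $h-u=g-[x_0,\tilde x]$. We repeat the step with $\tilde x$ in place of $x$. The first blow-up of the next step does not change the representing vector, because representations persist and are unique. The norms of these vectors thus decrease geometrically. By (10), finitely many steps suffice. ∎

**THEOREM 5.1.** *Assume (H), and let $X^1$ and $X^2$ be in $(\kappa,\lambda)$-pairing with $Y$. Then there are an ultrafilter $\mathcal U$, a Banach space $E$ and bijections $\Phi_j:X^j_{\mathcal U}\to E$, $j=1,2$, such that*
$$\kappa\,d(x,x')\le\|\Phi_j(x)-\Phi_j(x')\|\le\lambda\,d(x,x')\qquad\forall x,x'\in X^j_{\mathcal U}.\tag{18}$$

*Proof.* We use the given metrics, and we denote both base points by $x_0$.

Let $S\subset\mathrm{Lip}(Y)$ be finite and let $n\ge1$. Repeated use of Proposition 5.1 gives a blow-up in which, for $j=1,2$, every $g\in S$ is within $1/n$ of a function $[x_0,x]$ with $x$ in the corresponding ultrapower of $X^j$. Indeed, by (3), later blow-ups do not spoil earlier approximations. The points obtained satisfy $\kappa d(x_0,x)\le L(g)+1$, a bound independent of $(S,n)$.

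Take the ultraproduct over the directed set of pairs $(S,n)$, along an ultrafilter containing the tails. We get a blow-up $Y_1$ of $Y_0:=Y$ and ultrapowers $X^j_1$ of $X^j_0:=X^j$, all along one ultrafilter $\mathcal U_0$. Iterating, we get spaces $Y_n$, ultrapowers $X^j_{n+1}=(X^j_n)_{\mathcal U_n}$, and linear contractions
$$R_n:\mathrm{Lip}(Y_n)\to\mathrm{Lip}(Y_{n+1}),\qquad R_ng:=\widehat g,$$
such that, for $j=1,2$,
$$R_n[x_0,x]=[x_0,x]\quad\forall x\in X^j_n,\qquad R_n\big(\mathrm{Lip}(Y_n)\big)\subset\{[x_0,x]:x\in X^j_{n+1}\}.\tag{19}$$

Endow the algebraic direct limit of the spaces $\mathrm{Lip}(Y_n)$ with the limit of the norms $L$. Let $E_0$ be its quotient by the kernel of this seminorm, and set $X^j_\infty:=\bigcup_nX^j_n$. By the first part of (19), $x\mapsto[x_0,x]$ defines a map $X^j_\infty\to E_0$. By the second part, this map is onto. It satisfies the bounds in (18), because all the pairings have constants $\kappa,\lambda$.

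It remains to find $\mathcal U$ such that $X^j_{\mathcal U}$ is isometric to $(X^j_\infty)_{\mathcal U}$ for $j=1,2$; one can then take $E:=(E_0)_{\mathcal U}$. We use the Keisler–Shelah theorem: two elementarily equivalent first-order structures have isomorphic ultrapowers along a common ultrafilter (Shelah, 1971).

Regard $M_0:=X^1\sqcup X^2$ as a first-order structure. Its constants are the two base points. For each positive rational $q$ it has the relation "$x$ and $x'$ lie in the same part and $d(x,x')\le q$".

Any structure $M$ elementarily equivalent to $M_0$ determines two metric spaces $M^{(1)},M^{(2)}$: take the points at finite distance from the corresponding base point, and identify points at distance zero. If $M^{\mathcal U}$ denotes the set-theoretic ultrapower, the definitions give $(M^{\mathcal U})^{(j)}=(M^{(j)})_{\mathcal U}$.

The structures $M_{n+1}:=M_n^{\mathcal U_n}$ form an elementary chain. Their union $M_\infty$ is therefore elementarily equivalent to $M_0$, and $M_\infty^{(j)}=X^j_\infty$. Hence $M_0^{\mathcal U}\cong M_\infty^{\mathcal U}$ for some $\mathcal U$. A further ultrapower makes $\mathcal U$ countably incomplete. This isomorphism gives the required isometries. ∎

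## 6. Characterizations

We need one classical consequence of differentiation (Heinrich and Mankiewicz, 1982; Benyamini and Lindenstrauss, 2000):

**(D)** *If a Banach space $E$ embeds bi-Lipschitzly in a reflexive space $G$, then $E$ is crudely finitely representable in $G$. That is, its finite-dimensional subspaces embed linearly in $G$ with uniformly bounded distortion.*

In particular, $E$ inherits superreflexivity and type $2$ from $G$.

**THEOREM 6.1.** *Let $c$ be a $(\kappa,\lambda)$-pairing of metric spaces $X$ and $Y$. The following assertions are equivalent.*

*(a) Both $X$ and $Y$ have equivalent rotund metrics.*

*(b) Both $X$ and $Y$ embed bi-Lipschitzly in superreflexive Banach spaces.*

*(c) There are an ultrafilter $\mathcal U$ and a superreflexive Banach space $E$ such that $X_{\mathcal U}$ is bi-Lipschitz equivalent to $E$ with distortion at most $\lambda/\kappa$, and $Y_{\mathcal U}$ is bi-Lipschitz equivalent to $E^*$ with distortion at most $(\lambda/\kappa)^2$.*

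*(d) One of the two spaces has an ultrapower which is bi-Lipschitz equivalent to a superreflexive Banach space.*

*Proof.* Theorem 4.1, applied to $c$ and to its transpose, gives (a)$\Rightarrow$(b). The converse follows from Enflo's renorming theorem and Example 1. The implication (c)$\Rightarrow$(d) is obvious.

(a)$\Rightarrow$(c). Theorem 5.1 with $X^1=X^2=X$ gives a Banach space $E_1$ and a bijection $\Phi:X_{\mathcal V}\to E_1$ satisfying (18). By (b) and (D), $E_1$ is superreflexive.

The space $X_{\mathcal V}$ satisfies (H). It is in $(\kappa,\lambda)$-pairing with $Y_{\mathcal V}$ and, by Example 2, with $E_1^*$. A second use of Theorem 5.1 gives $\mathcal W$ such that $(Y_{\mathcal V})_{\mathcal W}$ and $(E_1^*)_{\mathcal W}$ are bi-Lipschitz equivalent with distortion at most $(\lambda/\kappa)^2$.

Put $E:=(E_1)_{\mathcal W}$. Since $E_1$ is superreflexive, so is $E$, and $E^*=(E_1^*)_{\mathcal W}$ (Heinrich, 1980). The ultrapower of $\Phi$ maps $(X_{\mathcal V})_{\mathcal W}$ onto $E$ and satisfies (18). Iterated ultrapowers being ultrapowers, (c) follows.

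(d)$\Rightarrow$(b). After passing to ultrapowers and to an equivalent metric, we may assume that $X$ is a superreflexive Banach space. We still denote the constants by $\kappa,\lambda$. By Bates et al. (1999), Theorem 2.7, for every Lipschitz map from $X$ to a finite-dimensional space and every $\varepsilon>0$, there is a ball, of some radius $r$, on which the map is within $\varepsilon r$ of an affine map.

Fix $y_0\in Y$ and apply this result to $([y_0,y])_{y\in S}$, where $S\subset Y$ is finite and the target has the supremum norm. By (1), the linear parts $\ell_y\in X^*$ satisfy
$$\kappa\,d(y,y')-4\varepsilon\le\|\ell_{y'}-\ell_y\|\le\lambda\,d(y,y')+4\varepsilon\qquad\forall y,y'\in S.$$
Taking the ultraproduct over $(S,\varepsilon)$, we embed $Y$ bi-Lipschitzly in an ultrapower of $X^*$, which is superreflexive. ∎

When $\kappa=\lambda$, the equivalences in (c) can be taken isometric. Our next statement is a metric form of the theorem of Kwapień (1972), according to which a Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space.

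**THEOREM 6.2.** *For metric spaces $X$ and $Y$ admitting a pairing, the following assertions are equivalent.*

*(a) Both have equivalent metrics which are rotund with a gage $\delta(s)=as^2$, $a>0$.*

*(b) Both embed bi-Lipschitzly in Hilbert spaces.*

*(c) For some $\mathcal U$, both $X_{\mathcal U}$ and $Y_{\mathcal U}$ are bi-Lipschitz equivalent to the same Hilbert space.*

*In particular, (b) and (c) hold for any two geodesic spaces of nonnegative curvature which admit a pairing.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Example 1.

Assume (a). Since $\delta^*(t)\le t^2/(4a)$, Theorem 4.1 embeds $X$ and $Y$ in Banach spaces whose moduli of smoothness are $O(t^2)$. The ultrapowers of these spaces have the same moduli, so they are reflexive and of type $2$. Let $E$ be given by Theorem 6.1. By (D), both $E$ and $E^*$ have type $2$. Thus $E$ has type $2$ and cotype $2$, and Kwapień's theorem gives (c). The last assertion follows from Example 1. ∎

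Finally, a superreflexive space has only one metric partner, up to ultrapowers and bi-Lipschitz equivalence.

**COROLLARY 6.1.** *Let $X$ be a superreflexive Banach space and let $Y$ be any metric space admitting a pairing with $X$. Then $Y_{\mathcal U}$ is bi-Lipschitz equivalent to $(X^*)_{\mathcal U}$ for some $\mathcal U$. If $Y$ is a Banach space, then $Y$ and $X^*$ are crudely finitely representable in each other.*

*Proof.* Assertion (d) of Theorem 6.1 holds, hence so does (a). Thus $X$ satisfies (H), and Theorem 5.1 applies to its partners $Y$ and $X^*$. The second assertion follows from (D). ∎

For instance, a comparison of types and cotypes shows that $L_p[0,1]$ and $L_q[0,1]$, $1<p,q<\infty$, admit a pairing, bilinear or not, exactly when $1/p+1/q=1$.

Two questions remain open. We do not know whether the ultrapowers can be removed from Theorem 6.1(c) when $X$ and $Y$ are complete. Nor do we know whether the rotundity of only one of the two spaces suffices in Theorem 6.1(a).
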